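# Examples versus Bits: An Exponential Gap in Space-Bounded On-line Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every sample from a class of VC-dimension $d$ can be compressed to size $poly(d)$. This paper shows that such compression cannot be carried out on-line without an exponential loss. For every large $d$ we construct classes of VC-dimension at most $d$ on which any equivalence-query algorithm that keeps at most $2^{d/5}$ examples asks at least $2^{d/5}$ times the optimal number of queries. The algorithm may use arbitrary hypotheses and $O(\log\log|X|)$ additional bits, where $X$ is the domain. It may also toss coins, provided that the teacher sees its memory.

We then show that the loss is caused by storing examples, and not by a shortage of space. In the same model, every class of VC-dimension $d$ has a randomized algorithm that uses $O(d^4\log|X|)$ bits and whose number of queries is optimal up to an absolute constant. If the dual class has VC-dimension $poly(d)$, the factor $d^4$ improves to $d\log^3 d$.

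## 1 Introduction

The number of mistakes needed to learn a class $\mathcal C\subseteq\{0,1\}^X$ in the on-line model, or equivalently from equivalence queries [A88], is its Littlestone dimension $D$ [L88]. The standard optimal algorithm remembers all of its $D$ counterexamples. This can be far more than the VC-dimension $d$ of the class: thresholds on $n$ points have $d=1$ and $D\approx\log n$.

Algorithms that remember only a few examples were studied by Floyd [Flo89] and by Ameur et al. [AFHM93]. Ben-David, Bshouty and Kushilevitz [BBK97] built a composition theorem on algorithms that keep $k_1=O(1)$ examples and $k_2=O(\log\log|X|)$ further bits. (Bshouty [Bsh98] later obtained a composition theorem with no space condition.) The space-bounded algorithms of [BBK97], for halfspaces and for classes of VC-dimension one, use nested binary searches, and their query bounds are well above the optimum. This raises the question of how much memory, as a function of $d$, is needed to learn with a nearly optimal number of queries.

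Sample compression [FW95] suggests an answer. Given the whole sample, a number of examples depending only on $d$ suffices to describe a consistent hypothesis [MY16], and this number has recently been reduced from $2^{O(d)}$ to $\tilde O(d^2)$ [CGJ+26]. One may therefore hope for an on-line algorithm with $poly(d)$ examples and $poly(d)\cdot D$ queries.

Our first result rules this out. There are classes on which an algorithm with $k_1$ examples and $q$ queries must satisfy
$$k_1\cdot q\;\ge\;2^{d/2-O(\log d)}\cdot D .$$
Thus either the memory or the slowdown is exponential in $d$. The bound holds in the deterministic model of [BBK97], and also for randomized algorithms whose memory is visible to the teacher.

Our second result shows that the picture changes when the memory may hold arbitrary bits. If the dual class has VC-dimension $v$, then $O(d\log^3(2dv)\log|X|)$ bits suffice for a randomized algorithm with fewer than $43D$ expected queries, even when the teacher sees the memory. This is never more than the space occupied by $O(d^4)$ examples. For comparison, merely naming a target can take about $d\log|X|$ bits. Both results concern queries and memory only, and we place no bound on computation.

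Earlier memory lower bounds are of a different kind. Raz's bound for parities [Raz18] applies to arbitrary memory, but that class is learned optimally with $d$ stored examples. Lower bounds for stable compression [HS26] concern a restricted type of off-line scheme. We know of no published lower bound for the model above that is superpolynomial in $d$, and of no published general upper bound of $poly(d)\log|X|$ bits.

Our algorithm builds on several known ideas. Rounding points by a packing of the dual class comes from the compression scheme of [MSWY15]. Reweighting the concepts that were rounded wrongly follows [CW89], and we use merge-and-reduce summaries [BCEG07]. Storing the lower levels of a sketch over smaller universes, or with shorter encodings, appears in the streaming algorithms of [GSW24, WWXZ26].

**Organization:** Section 2 contains the definitions and the known facts that we use. Section 3 proves the lower bound. Section 4 gives the algorithm. Section 5 applies it to composed and geometric classes.

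## 2 Preliminaries

All domains are finite and all logarithms are to base 2.

### 2.1 Dimensions

The dual class $\mathcal C^\perp$ consists of the functions $c\mapsto c(x)$ on $\mathcal C$, for $x\in X$. We write $d\ge1$ and $v\ge 1$ for upper bounds on VC-dim$(\mathcal C)$ and VC-dim$(\mathcal C^\perp)$. One can always take $v\le 2^{d+1}$ [Ass83]. The Littlestone dimension L-dim$(\mathcal C)$ is the smallest worst-case number of counterexamples received by a deterministic algorithm with unrestricted memory and hypotheses. It is at most $\log|\mathcal C|$ [L88].

**Fact 1** [Sau72] *The class $\mathcal C$ has at most $(n+1)^d$ restrictions to any $n$ points.*

**Fact 2** [Hau95] *Let $\mu$ be a distribution on $\mathcal C$ and let $0<\delta\le1$. Suppose $Y\subseteq X$ is $\delta$-separated, meaning that $\mu\{c: c(x)\ne c(x')\}>\delta$ for all distinct $x,x'\in Y$. Then $|Y|\le(32/\delta)^v$.*

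**Fact 3** [LLS01] *There is an absolute constant $\kappa$ with the following property. For every multiset $A$ of points and every $m\ge\kappa d/\eta^2$, there is a list of $m$ elements of $A$ on which the average of every $c\in\mathcal C$ is within $\eta$ of its average on $A$.*

**Fact 4** [LW94] *A union of $n$ classes of Littlestone dimension at most $D$ has Littlestone dimension at most $2.5(D+\log n)$.*

### 2.2 The Learning Model

A target $f\in\mathcal C$ is fixed in advance. In each phase the algorithm submits an arbitrary hypothesis $h:X\to\{0,1\}$. The teacher answers YES if $h=f$, and otherwise returns a labeled counterexample of its choice.

As in [BBK97], an algorithm is *$(k_1,k_2)$-space bounded* if its memory between phases consists of an array of at most $k_1$ labeled examples and $k_2$ bits. The hypothesis is computed from the memory. After a counterexample the bits may be rewritten freely, while the array may be filled only from its previous contents and the new counterexample.

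A randomized algorithm may toss fresh coins in each phase. The teacher sees the memory but not the future coins. For a deterministic algorithm this gives the teacher no additional power.

## 3 The Lower Bound

**Theorem 1** *Let $d$ be large enough that $K=\lfloor 2^{d/2}/(d+1)^2\rfloor\ge2$. Let $k_1\ge1$, $k_2\ge0$ and $T\ge K^{K+1}$ be integers. There is a class $\mathcal C$ over a domain $X$ with*
$$\text{VC-dim}(\mathcal C)\le d,\qquad \text{L-dim}(\mathcal C)\le \frac{100k_1T}{K},\qquad \log|X|\le\alpha\cdot(k_2+1),$$
*where $\alpha$ depends only on $k_1$ and $T$, such that the following holds. For every $(k_1,k_2)$-space bounded algorithm there are a target and a teacher from which the algorithm receives at least $T$ counterexamples with probability at least $1/2$. For a deterministic algorithm this happens with certainty.*

**Proof:** We start with the idea. Suppose that each counterexample implies all the earlier ones. Then it is enough to keep the last one, and a long run is possible only when the Littlestone dimension is large. To make the dimension small we cut this chain periodically, so that later examples no longer imply a recent stretch of earlier ones.

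If the algorithm retains an example from that stretch, its memory holds two incomparable examples. Many incomparable examples would raise the VC-dimension, so no further cut is allowed until the retained example is dropped. An algorithm that knew when the cuts occur could therefore block them forever.

For this reason we make the timing of the cuts a part of the target. There are $K^2$ possible schedules, and hiding the schedule costs only about $2\log K$ in VC-dimension. The teacher's answers will not depend on the schedule, and we show that $k_1$ examples block only an $O(k_1/K)$ fraction of the cuts on average. From now on write $k=k_1$.

**Histories.** A *history* of length $t\in\{1,\dots,T\}$ is a sequence $u=(B_1,\dots,B_t)$ of sets of size at most $k$, with $B_1=\emptyset$ and $B_{i+1}\subseteq B_i\cup\{i\}$. The set $B_i$ will record which counterexamples are in the array at the $i$-th query. Let $U$ be the set of all histories. Write $|u|$ for the length of $u$ and $u|e$ for its prefix of length $e$. We say that $u$ *holds* the histories $u|e$ with $e\in B_t$. The *age* of $e$ at time $t$ is $t-e$.

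**Schedules.** A *schedule* is a pair $\varphi=(j,r)\in\{0,\dots,K-1\}^2$. Put $L=K^j$. The *cut times* of $\varphi$ are the times $t\ge1$ with $t\equiv rL\pmod{KL}$. A schedule and a history determine stacks $S_0=\emptyset,S_1,S_2,\dots$ by the following rule.

1. A cut time $t$ is *clean* if $B_t\subseteq S_{t-1}$ and no member of $B_t$ has age in $(L,KL]$.
2. If $t$ is a clean cut time, $S_t$ is obtained from $S_{t-1}$ by removing all elements of age at most $KL$ and then adding $t$.
3. At any other time, $S_t=S_{t-1}\cup\{t\}$.

The stack $S_t$ depends only on $\varphi$ and $B_1,\dots,B_t$. For $u$ of length $t$, write $w\preceq_\varphi u$ if $w=u|e$ for some $e\in S_t$. Define
$$\Gamma_\varphi(u)=\{w\in U:\ w\preceq_\varphi w'\text{ for some }w'\text{ held by }u\}.$$
This set contains every history held by $u$. It does not contain $u$, since all its members are shorter than $u$.

**Claim 1** *The relation $\preceq_\varphi$ is a partial order. The set $\Gamma_\varphi(u)$ is downward closed and is contained in a union of two chains. Its size is at most $2\max_{i\le|u|}|S_i|$.*

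**Proof:** Every removal deletes a final segment of the stack. Hence $e\in S_t$ implies $S_e=S_t\cap\{1,\dots,e\}$. It follows that $\preceq_\varphi$ is a partial order, and that for $|u|=t$ the set $\{w:w\preceq_\varphi u\}$ is a chain with $|S_t|$ elements.

Suppose $e\in B_t\setminus S_t$, and let $t'$ be the last clean cut time up to $t$. Since $e$ has been removed, $t'$ exists and $e<t'$. A dropped example never returns, so $e\in B_{t'}$. Since $t'$ is clean, $e\in S_{t'-1}$. Thus every history held by $u$ lies below $u$ or below $u|(t'-1)$, and so does all of $\Gamma_\varphi(u)$. $\square$

Put $\Lambda=34kT/K$, and call $u$ *light* for $\varphi$ if $|\Gamma_\varphi(u)|\le\Lambda$. The next claim is the heart of the proof.

**Claim 2** *Fix a history of length $T$. For at least $3/4$ of the schedules, all of its prefixes are light.*

**Proof:** Let $a_e$ be the number of times $t$ with $e\in B_t$. Then $e\in B_t$ exactly when $e<t\le e+a_e$, and $\sum_e a_e\le kT$.

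Let $N$ be the number of cut times up to $T$ that are not clean. If $e\in S_t$ and $e+KL\le t$, then the unique cut time in $(e,e+KL]$ is not clean. Therefore
$$|S_t|\le KL\cdot N+KL\qquad\text{for all }t\le T. \tag{1}$$
We bound the expectation of $KL\cdot N$ for a uniformly random schedule. A cut time $t$ can fail to be clean for two reasons.

*Some $e\in B_t$ has age in $(L,KL]$.* Fix $j$ and $e$. This requires $a_e>L$, and $t$ must be a multiple of $L$ in $(e+L,\ e+\min(a_e,KL)]$. There are at most $\min(a_e,KL)/L$ such multiples, and each is a cut time for exactly one value of $r$. So the expected contribution of $e$ to $KL\cdot N$ is at most
$$\frac1K\sum_{j:\ K^j<a_e}\min(a_e,K^{j+1})\ \le\ \frac{3a_e}{K}.$$
Here the last term of the sum is at most $a_e$, and the earlier terms form a geometric series with sum at most $2a_e$.

*Some $e\in B_t$ is not in $S_{t-1}$.* Then $e$ was removed at a clean cut time $t'<t$. At that time $e$ belonged to $B_{t'}$ and had age at most $KL$, so its age was at most $L$. Thus the unique multiple of $L$ in $(e,e+L]$ is a cut time. For each $j$ this has probability $1/K$. When it happens, there are at most $a_e/(KL)$ cut times in $(t',e+a_e]$. So the expected contribution of $e$ is at most $a_e/K$.

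Altogether $\mathbf E[KL\cdot N]\le 4kT/K$. By Markov's inequality, $KL\cdot N\le16kT/K$ for at least $3/4$ of the schedules. Also $KL\le K^K\le T/K$. For these schedules (1) gives $|S_t|\le17kT/K$ for all $t$, and Claim 1 finishes the proof. $\square$

**The class.** Let $M_0=1$ and $M_t=4|U|\,2^{k_2}(3kM_{t-1})^k$. Define
$$\Sigma=\prod_{u\in U}\{1,\dots,M_{|u|}\},\qquad X=U\times\Sigma .$$
Since $|U|$ depends only on $k$ and $T$, the recurrence gives the stated bound on $\log|X|$.

Given $\varphi$, say that a history $w$ *checks* the coordinate $u$ if $u$ is light and $w\notin\Gamma_\varphi(u)$. For $s\in\Sigma$ define
$$c_{\varphi,s}(w,z)=1\iff z_u=s_u\text{ for every coordinate }u\text{ that }w\text{ checks}.$$
Let $\mathcal C_\varphi=\{c_{\varphi,s}:s\in\Sigma\}$ and $\mathcal C=\bigcup_\varphi\mathcal C_\varphi$. Having one coordinate for each set that must remain ignorant of it is the device of replicated secret sharing [ISN87].

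**Claim 3** *VC-dim$(\mathcal C)\le d$ and L-dim$(\mathcal C)\le100kT/K$.*

**Proof:** Suppose that $\mathcal C_\varphi$ shatters four points, with histories $w_1,\dots,w_4$. Let $c_{\varphi,s}$ be positive on all four. Let $c_{\varphi,s^i}$ be negative on the $i$-th point only. Then $w_i$ checks some coordinate $u_i$ on which $s^i$ and $s$ differ. No other $w_l$ checks $u_i$, because both concepts are positive on the $l$-th point. Hence $\Gamma_\varphi(u_i)$ contains $w_l$ for every $l\ne i$, but not $w_i$. These sets are downward closed, so $w_1,\dots,w_4$ are distinct and pairwise incomparable. But then $\Gamma_\varphi(u_1)$ contains three incomparable elements, contrary to Claim 1.

Thus VC-dim$(\mathcal C_\varphi)\le3$. By Fact 1, $\mathcal C$ has at most $K^2(d+2)^3<2^{d+1}$ restrictions to any $d+1$ points. This proves the first bound.

To learn $\mathcal C_\varphi$, record the coordinates of $s$ revealed by positive examples. Predict 1 on $(w,z)$ exactly when all coordinates checked by $w$ are known and agree with $z$. Every mistake is on a positive example and reveals a new coordinate, so the histories $w_1,\dots,w_n$ of the mistakes are distinct. Let $u$ be a coordinate first revealed at the last mistake. It is light and is not checked by $w_1,\dots,w_{n-1}$, so all of these lie in $\Gamma_\varphi(u)$. Hence $n\le\Lambda+1$. Since $1+2\log K\le K^K\le T/K$, Fact 4 gives
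$$\text{L-dim}(\mathcal C)\le2.5(\Lambda+1+2\log K)\le100kT/K.\qquad\square$$

**The teacher.** Fix a deterministic algorithm. We allow it to know the phase number, and we assume without loss of generality that it has a hypothesis for every memory content.

Given $s\in\Sigma$, the *block* of a history $w$ is the set of the $M_{|w|}$ points $(w,z)$ such that:

- $z_w$ is arbitrary;
- $z_u=1$ for every $u$ that holds $w$;
- $z_u=s_u$ for all remaining $u$.

The *intended label* of such a point is 1 if $z_w=s_w$, and 0 otherwise. If $w$ is light for $\varphi$, these are exactly the labels given by $c_{\varphi,s}$. Indeed, $w$ then checks its own coordinate, and it never checks a coordinate $u$ that holds it.

In phase $t\le T$ the teacher forms the history $u=(B_1,\dots,B_t)$ of the contents of the array. If the hypothesis agrees with the intended labels on the whole block of $u$, the teacher is *stuck*. Otherwise it returns the first point of disagreement in that block, with its intended label. This process depends on $s$ but not on $\varphi$.

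**Claim 4** *For uniformly random $s$, the teacher is never stuck with probability at least $3/4$.*

**Proof:** Fix a history $u$ of length $t$, and fix all coordinates of $s$ other than $s_u$. This determines the block of $u$ and the blocks of all histories held by $u$, because none of them depends on $s_u$.

If the process reaches $u$, every stored example comes from the block of a history held by $u$. So the memory content belongs to a fixed set of size at most $2^{k_2}(2kM_{t-1}+1)^k$. Each content determines one hypothesis, and that hypothesis gives the intended labels on the block of $u$ for at most one value of $s_u$. The probability of being stuck at $u$ is therefore at most $2^{k_2}(3kM_{t-1})^k/M_t=1/(4|U|)$. Now sum over $u$. $\square$

Choose $s$ and $\varphi$ uniformly and independently. With probability at least $3/4$ the process runs for $T$ phases. Its history does not depend on $\varphi$, so by Claim 2 all its prefixes are light with conditional probability at least $3/4$. In that case all $T$ answers are genuine counterexamples for $c_{\varphi,s}$.

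A truthful teacher can follow this process for as long as its answers are genuine, and answer in any valid way afterwards. It returns $T$ counterexamples with probability at least $9/16$ over the target. This proves the theorem for deterministic algorithms.

Fixing the coins of a randomized algorithm gives a deterministic one that depends on the phase number. The teacher does not need to know these coins. Averaging over them, and then fixing the best target, completes the proof. $\square$

Taking $k_1=\lfloor2^{d/5}\rfloor$ and letting $k_2$ grow gives the following.

**Corollary 2** *For every sufficiently large $d$ there are $\delta>0$ and classes $\mathcal C$ of VC-dimension at most $d$, over arbitrarily large domains $X$, on which every $(2^{d/5},\delta\log|X|)$-space bounded algorithm needs at least $2^{d/5}\cdot\text{L-dim}(\mathcal C)$ expected queries. In particular, this holds for algorithms with $2^{d/5}$ examples and $O(\log\log|X|)$ bits.*

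**Remark:** The parameter $T$ can be arbitrarily large, so the loss is multiplicative and cannot be absorbed into an additive function of $d$. Our proof needs $T$ to be at least doubly exponential in $d$.

## 4 Space-Bounded Learning with Arbitrary Bits

In this section we learn an arbitrary class $\mathcal C$ with $O(D)$ queries, where $D=\text{L-dim}(\mathcal C)$. We may assume that $D\ge1$ and $|X|\ge2$.

The algorithm keeps a hierarchy of summaries of its counterexamples. The number of levels grows with $D$, so we cannot afford $\log|X|$ bits per point at every level. Instead, each counterexample is rounded through a sequence of domains $X=X_0\supseteq X_1\supseteq\cdots$, with the number of bits per point halved at each step.

Rounding may change the value of the target, and the algorithm cannot tell when it does. It therefore samples a few of its past roundings, and chooses later roundings to protect the concepts that the sampled ones harmed. We need two tools.

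**A potential.** Let $\ell$ be a nonnegative integer function on $\mathcal C$. Consider finite binary trees in which each internal node is labeled by a point and has two outgoing edges, labeled 0 and 1. A root-to-leaf path $\pi$ is then a sequence of $|\pi|$ labeled examples. Let $\mathrm{err}_\pi(c)$ be the number of them that $c$ misclassifies. Define
$$\Phi(\ell)=\sup_{\text{trees}}\ \min_\pi\Big(|\pi|-5\min_{c\in\mathcal C}\big(\ell(c)+\mathrm{err}_\pi(c)\big)\Big).$$
This is a variant of the weighted Littlestone dimension of [FHMM23]. Part (a) below uses the standard method for tolerating noise [CFHW96].

**Claim 5** *(a) $-5\min_c\ell(c)\le\Phi(\ell)\le5D$.*

*(b) $|\Phi(\ell)-\Phi(\ell')|\le5\max_c|\ell(c)-\ell'(c)|$.*

*(c) There is a function $g_\ell:X\to\{0,1\}$ such that $\Phi(\ell+\mathrm{err}_{(x,y)})\le\Phi(\ell)-1$ whenever $y\ne g_\ell(x)$.*

**Proof:** The one-leaf tree gives the lower bound in (a). For the upper bound, predict by a weighted majority of copies of an optimal learner, starting with one copy of weight 1. After a mistake, replace each copy that erred by two copies, each with a quarter of its weight. One of the two is given the example and the other ignores it. Each mistake multiplies the total weight by at most $3/4$.

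In any tree, follow the path $\pi$ that always contradicts this prediction. For $c\in\mathcal C$, consider the line of copies that, at each split, accepts the example exactly when it agrees with $c$. It accepts at most $D$ times and ignores at most $\mathrm{err}_\pi(c)$ times. Hence $4^{-D-\mathrm{err}_\pi(c)}\le(3/4)^{|\pi|}$, and so $|\pi|\le5(D+\mathrm{err}_\pi(c))$.

Part (b) is immediate. Joining two trees under a root labeled $x$ gives $\Phi(\ell)\ge1+\min_y\Phi(\ell+\mathrm{err}_{(x,y)})$. For (c), let $g_\ell(x)$ be the opposite of a minimizing $y$. $\square$

**Summaries.** We summarize two kinds of items. A concept $c$ *counts* a labeled example $(x,y)$ if $c(x)\ne y$. It *counts* a pair of points $(x,x')$ if $c(x)\ne c(x')$. The first rule defines a class of VC-dimension at most $d$. The second defines a class of VC-dimension $O(d)$, by Sauer's lemma applied to the endpoints of the pairs.

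After $t$ insertions, a *summary* has one buffer of height $h$ for each power $2^h$ in the binary expansion of $t$. This buffer represents $2^h$ consecutive items by a list of some of them, with equal multiplicities that sum to $2^h$. A new item forms a buffer of height 0, and two buffers of height $h-1$ are merged into one of height $h$.

Given an accuracy $\eta_h$, let $m_h=O(d/\eta_h^2)$ be a power of two that is large enough for Fact 3. If $2^h\le m_h$, the merge keeps the entire union. Otherwise it keeps the $m_h$ items supplied by Fact 3. The merge changes the weighted count of each concept by at most $\eta_h2^h$, which we call its *drift*. There are at most $t/2^h$ merges into height $h$, so
$$\text{the total drift after }t\text{ insertions is at most }t\sum_h\eta_h. \tag{2}$$

**Parameters.** Let $T$ be the least power of two that is at least $16D$. For $i\ge0$ put
$$n_i=2^{-i}\log|X|,\qquad\lambda_i=\frac{n_i}{4v},\qquad\varepsilon_i=2^{-11-i/4}.$$
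Note that $\sum_i\varepsilon_i<1/200$. Let $\beta_i$ be the least power of two that is at least $8dv/\varepsilon_i$.

Set $T_0=T$. As long as $\lambda_i\ge1/\varepsilon_i$ and $T_i>\beta_i$, put $b_i=\beta_i$ and $T_{i+1}=T_i/b_i$. Let $I$ be the first index at which one of the two conditions fails, and put $b_I=T_I$ and $T_{I+1}=1$. All the $b_i$ are powers of two, and are at least 2.

Divide the phases $1,\dots,T$ into consecutive *$i$-periods* of length $T_i$. Each $i$-period consists of $b_i$ periods of level $i+1$. The memory contains the phase number and the following data.

- A summary $R$ of labeled examples. A height $h$ with $T_{i+1}\le2^h<T_i$ is said to be of *level $i$*, and has accuracy $\varepsilon_i/\log b_i$.
- For each $i<I$, a summary $P_i$ of pairs, with accuracy $\varepsilon_i/\log b_i$ at every height, and one additional pair $p_i$.

A *run* starts with all summaries empty and performs the following steps for at most $T-1$ phases. If none of them ends with YES, a new run begins.

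1. **Define Roundings:** Put $X_0=X$. For $i=0,\dots,I-1$ do the following. Give each restriction $c$ of $\mathcal C$ to $X_i$ the weight $2^{\lambda_iN_i(c)}$, where $N_i(c)$ is its count in $P_i$. Let $\mu_i$ be the normalized weights. Choose, by a fixed rule, a maximal subset $X_{i+1}\subseteq X_i$ that is $2^{-\lambda_i}$-separated under $\mu_i$, and a map $\rho_i:X_i\to X_{i+1}$ with
$$\mu_i\{c:c(x)\ne c(\rho_i(x))\}\le2^{-\lambda_i}\quad\text{for all }x\in X_i. \tag{3}$$
Such a map exists by maximality.
2. **Query:** Let $\ell(c)$ be the count of $c$ in $R$. Submit the hypothesis $g_\ell\circ\rho_{I-1}\circ\cdots\circ\rho_0$, and halt if the answer is YES.
3. **Record:** Given the counterexample $(x_0,y)$, compute $x_{i+1}=\rho_i(x_i)$ for $i<I$. Insert $(x_I,y)$ into $R$.
4. **Sample:** For each $i<I$, if this is the $\tau$-th phase of its $(i+1)$-period, set $p_i\leftarrow(x_i,x_{i+1})$ with probability $1/\tau$.
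5. **End Periods:** For each $i<I$, if an $i$-period has just ended, empty $P_i$. Otherwise, if an $(i+1)$-period has just ended, insert $p_i$ into $P_i$. In both cases clear $p_i$.

The first claim bounds the space.

**Claim 6** *The memory can be encoded in $O(d\log^3(2dv)\log|X|)$ bits.*

**Proof:** For $i<I$ we have $\lambda_i\ge5$, so Fact 2 gives $|X_{i+1}|\le2^{v(\lambda_i+5)}\le2^{2v\lambda_i}=2^{n_{i+1}}$. Also $n_i\ge1$ for all $i\le I$. Thus, once $X_i$ is known, a point of $X_i$ can be named with $O(n_i)$ bits.

The set $X_i$ is determined by $P_0,\dots,P_{i-1}$, and it is constant during an $i$-period. The summary $P_i$, the pair $p_i$ and the buffers of $R$ of level $i$ contain only items from the current $i$-period. So all their points lie in the current $X_i$, and the memory can be decoded level by level.

Level $i$ has $O(\log b_i)$ buffers, each with $O(d\log^2b_i/\varepsilon_i^2)$ items. We have $\log b_i=O(i+\log(2dv))$. This is clear unless $i=I$ and $\lambda_I<1/\varepsilon_I$. In that case $\log|X|<4v\cdot2^{11+5I/4}$, and the bound follows from $b_I\le T<32D\le64d\log|X|$. The total number of bits is therefore
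$$O\Big(d\log|X|\sum_{i\ge0}2^{-i/2}\big(i+\log(2dv)\big)^3\Big)=O\big(d\log^3(2dv)\log|X|\big).$$
The $\log T$ bits of the phase number also fit within this bound. $\square$

The next claim shows that rounding rarely changes the value of the target $f$. Let $E$ be the number of phases of a run in which $f(x_I)\ne f(x_0)$.

**Claim 7** *For every teacher, $\mathbf E[E]\le T/40$.*

**Proof:** For the analysis, extend the run to exactly $T$ phases by feeding arbitrary points to the rounding and sampling steps. This cannot decrease $E$.

Fix $i<I$ and an $i$-period. Each of its $b_i$ subperiods *selects* one pair, namely the final value of $p_i$. We first show that $f$ always counts at most $5\varepsilon_ib_i$ of the selected pairs.

Let $W=\sum_c2^{\lambda_iN_i(c)}$, where $c$ ranges over the restrictions of $\mathcal C$ to $X_i$. Three things contribute to $\log W$.

- At the start of the period, Fact 1 gives $\log W\le2dn_i=8dv\lambda_i\le\varepsilon_ib_i\lambda_i$.
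- A pair inserted into $P_i$ was formed using the current $\mu_i$. By (3), inserting it at most doubles $W$. So insertions add at most $b_i\le\varepsilon_ib_i\lambda_i$ in total.
- By (2), the total drift of $P_i$ is at most $\varepsilon_ib_i$. So merges add at most $\varepsilon_ib_i\lambda_i$ in total.

Hence $N_i(f)\le(\log W)/\lambda_i\le3\varepsilon_ib_i$ throughout. Allowing for the drift, $f$ counts at most $4\varepsilon_ib_i$ of the inserted pairs. Only the last selected pair is not inserted, and $1\le\varepsilon_ib_i$. This gives the bound $5\varepsilon_ib_i$.

Now consider the $\tau$-th phase of a subperiod. Whether $f$ counts its pair is determined before the coin of Step 4 is tossed. The pair is selected exactly when this coin chooses it and no later coin of the subperiod replaces it. Given the entire past, this has probability
$$\frac1\tau\prod_{\tau<\tau'\le T_{i+1}}\Big(1-\frac1{\tau'}\Big)=\frac1{T_{i+1}}.$$
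So the expected number of phases of the $i$-period with $f(x_i)\ne f(x_{i+1})$ is at most $5\varepsilon_ib_iT_{i+1}=5\varepsilon_iT_i$. Summing over periods and levels gives $\mathbf E[E]\le5T\sum_i\varepsilon_i\le T/40$. $\square$

Combining the claims, we obtain:

**Theorem 3** *Let $\mathcal C\subseteq\{0,1\}^X$ have VC-dimension at most $d$, dual VC-dimension at most $v$ and Littlestone dimension $D\ge1$. There is a randomized $(0,k_2)$-space bounded algorithm, with*
$$k_2=O\big(d\log^3(2dv)\log|X|\big),$$
*that identifies every target with fewer than $43D$ expected queries. In particular, $k_2=O(d^4\log|X|)$ always suffices.*

**Proof:** The space bound is Claim 6, and the last sentence follows by taking $v\le2^{d+1}$.

Suppose that a run receives $T-1$ counterexamples, and let $\ell$ be the final count in $R$. By (2), the total drift of $R$ is at most $T/200$. In every phase $y$ differs from the value that the current function $g_\ell$ gives to $x_I$. So by Claim 5 each insertion lowers $\Phi$ by at least 1, and each merge raises it by at most five times its drift. Thus
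$$\Phi(\ell)\le5D-(T-1)+T/40.$$
The target misclassifies exactly $E$ of the inserted examples, so
$$\Phi(\ell)\ge-5\ell(f)\ge-5E-T/40.$$
Since $T\ge16D\ge16$, these inequalities force $E>T/10$. By Claim 7 and Markov's inequality, this has probability at most $1/4$, whatever happened in earlier runs. The expected number of queries is therefore at most $\frac43T<43D$. $\square$

## 5 Extensions

Theorem 3 is nearly linear in $d$ whenever the dual dimension is moderate. Composition in the sense of [BBK97] produces classes of exactly this kind. Let $\mathcal C^m$ be the class of all functions $F(g_1,\dots,g_m)$, where $g_1,\dots,g_m\in\mathcal C$ and $F$ is any boolean function.

**Corollary 4** *Let $d$ and $v$ be constants and let $m\ge2$. Then $\mathcal C^m$ is learnable with $O(m^v+m\log|X|)$ expected queries and $O((m^v+m\log m)\log^3m\,\log|X|)$ bits. If $F$ is fixed in advance, $O(m\log|X|)$ expected queries and $O(m\log^4m\,\log|X|)$ bits suffice.*

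**Proof:** By Fact 1 for the dual class, $m$ concepts divide $X$ into at most $(m+1)^v$ cells. So $\mathcal C^m$ has at most $(n+1)^{dm}2^{(m+1)^v}$ restrictions to $n$ points. This bounds its VC-dimension by $O(m^v+m\log m)$ and its Littlestone dimension by $O(m^v+m\log|X|)$. When $F$ is fixed, the factor $2^{(m+1)^v}$ disappears.

Any $j$ members of $\mathcal C^m$ divide $X$ into at most $(jm+1)^v$ cells, so the dual VC-dimension of $\mathcal C^m$ is $O(\log m)$. Now apply Theorem 3. $\square$

For example, intersections of $m$ halfspaces over a grid of side $n$ in a fixed dimension are learnable with $O(m\log n)$ expected queries, in the space occupied by $O(m\log^4m)$ grid points.

We end with the limits of the two results. The slowdown in Theorem 1 is a function of $d$, so the theorem does not exclude constant-space algorithms with $poly(\log|X|)$ queries when $d$ is fixed. It also does not cover randomized algorithms whose memory is hidden from the teacher. The algorithm of Theorem 3 uses randomness, and we do not show that it can be made computationally efficient.
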